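\documentclass[letterpaper,aps,pra,onecolumn,notitlepage,nofootinbib,10pt]{revtex4-1}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{observation}{Observation}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\pn}[1]{\|#1\|_{\mathrm{P}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Adaptive single-copy overlapping tomography with $8^k\,\mathrm{poly}(k)\log n/\epsilon^4$ copies}
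\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
\textit{Quantum overlapping tomography} asks for all $k$-qubit marginals of an unknown $n$-qubit state, each to trace-norm error $\eps$, with failure probability $\delta$. Yu solved it with Pauli measurements on $\cO(10^k\log(\binom nk/\delta)/\eps^2)$ copies. One marginal alone can be learned from $\cO(8^k/\eps^2)$ copies by measuring its qubits in entangled bases, but such measurements on overlapping sets are incompatible. We show that $\cO(k^{11}8^k\log(\binom nk/\delta)/\eps^4)$ copies nevertheless suffice for all marginals of every state. The protocol is adaptive, measures one copy at a time, and uses Clifford measurements on at most $k$ qubits. Its classical post-processing is not efficient. The main tool is a monogamy bound on the metric entropy of compatible marginals.

We also prove two lower bounds for single-copy protocols, for large $k$, $n\ge 2k$ and $\eps$ below a constant. Nonadaptive protocols need $\Omega(10^k/(k\eps^2))$ copies. For every $0<\eta\le1$, adaptive protocols need $\Omega(8^k/(k^5\eps^{4-\eta}))$ copies when $\eps\ge 2^{-c_\eta k}$. Hence, for fixed small $\eps$ and $2k\le n\le\exp(2^{o(k)})$, the single-copy sample complexity is $8^{k+o(k)}$ with adaptivity and $10^{k+o(k)}$ without it.
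\end{abstract}

\maketitle

\section{Introduction}

Full tomography of a large quantum system is out of reach, so experiments usually settle for the reduced density matrices of small subsystems. The cost of learning one such matrix, on $k$ qubits and to error $\eps$, is well understood in three measurement models. With joint measurements on all copies it is $\Theta(4^k/\eps^2)$~\cite{HHJ,OW}. With arbitrary measurements on one copy at a time it is $\Theta(8^k/\eps^2)$, and adaptivity does not help~\cite{KRT,HHJ,CHLLS}. With single-qubit measurements, Yu~\cite{Yu} showed that $\cO(10^k/\eps^2)$ copies suffice. Acharya, Dharmavarapu, Liu and Yu~\cite{ADLY} matched this up to a factor $\sqrt k$, even when each product measurement is chosen from the outcomes on earlier copies.

Cotler and Wilczek~\cite{CW} asked for all $k$-qubit marginals of an $n$-qubit state at once, and named the task \textit{quantum overlapping tomography}. Random Pauli measurements serve every subsystem simultaneously~\cite{EHF,HKP}. In this way Ref.~\cite{Yu} obtained the bound $\cO(10^k\log(\binom nk/\delta)/\eps^2)$. It also proved that $\Omega(\log(n/\delta)/\eps^2)$ copies are necessary for any measurement, so that Pauli measurements are optimal when $k$ is constant.

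This leaves open the dependence on $k$, which determines how large a subsystem one can reach. With joint measurements on many copies, one can appeal to general shadow tomography~\cite{JHL,GPSTW,Li}. For single-copy protocols whose cost is polylogarithmic in $n$, the base $10$ has, to our knowledge, not been improved. There is a clear obstacle. The known way to reach the base $8$ on a set $S$ is to measure the qubits of $S$ in an entangled basis, and this measurement is incompatible with those wanted by the many sets that overlap $S$. A copy has room for only $n/k$ such measurements, while there are $\binom nk$ sets.

\subsection{Our results}

We show that at constant accuracy this obstacle costs nothing in the exponent.

\begin{prob}\label{prob:qot}
Let $\cF$ be a known family of $M$ subsets of $\{1,\dots,n\}$, each of size $k$. Given copies of an unknown $n$-qubit state $\rho$, output density matrices $(\sigma_S)_{S\in\cF}$ such that, with probability at least $1-\delta$,
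\begin{align*}
\|\rho_S-\sigma_S\|_1\le\eps\qquad\text{for all }S\in\cF .
\end{align*}
Quantum overlapping tomography is the case in which $\cF$ consists of all $\binom nk$ sets.
\end{prob}

A \textit{single-copy} protocol applies one POVM to each of $N$ copies in turn and keeps only classical data between copies. It is \textit{nonadaptive} if the POVMs are chosen, possibly at random, before any outcome is seen.

\begin{thm}\label{thm:main}
For all $1\le k\le n$, $0<\eps\le1$, $0<\delta\le1/2$ and every family $\cF$, Problem~\ref{prob:qot} is solved by an adaptive single-copy protocol using
\begin{align*}
\cO\!\left(\frac{k^{11}\cdot 8^k\cdot\log(M/\delta)}{\eps^4}\right)
\end{align*}
copies, in $\cO(\log(M/\delta))$ rounds. Each copy is divided into blocks of at most $k$ qubits, and each block is measured in a Clifford basis.
\end{thm}

No assumption is made on $\rho$ or on the way the sets overlap. The improvement over Ref.~\cite{Yu} is asymptotic in $k$, and applies when $\eps\gg k^{11/2}(4/5)^{k/2}$. The theorem concerns copies only: the classical post-processing uses very large nets and is not efficient. The factor $\log M$ and the adaptivity enter in one final step. Before that step we prove a bound that does not depend on $n$ at all.

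\begin{thm}\label{thm:average}
Let $\mu$ be a known distribution on the $k$-subsets of $\{1,\dots,n\}$, and let $0<\eps\le1$. There is a nonadaptive protocol, with measurements of the same kind, that uses $\cO(k^{11}8^k/\eps^4)$ copies and outputs states $\sigma_S$ satisfying
\begin{align*}
\E_{S\sim\mu}\Pr\big(2^{k/2}\|\rho_S-\sigma_S\|_2>\eps\big)\le 0.01
\end{align*}
for every $\rho$. Note that $\|\rho_S-\sigma_S\|_1\le 2^{k/2}\|\rho_S-\sigma_S\|_2$.
\end{thm}

The next two theorems show that the adaptivity in Theorem~\ref{thm:main} cannot be removed, and that the exponent $4$ cannot be lowered while keeping the other factors. Here $\eps_0>0$ is an absolute constant.

\begin{thm}\label{thm:nonadaptive}
Let $k$ be sufficiently large, $n\ge2k$ and $\eps\le\eps_0$. Every nonadaptive single-copy protocol for quantum overlapping tomography with $\delta=1/3$ uses $\Omega(10^k/(k\eps^2))$ copies.
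\end{thm}

\begin{thm}\label{thm:adaptive}
For every $0<\eta\le1$ there are $c_\eta>0$ and $k_\eta$ with the following property. If $k\ge k_\eta$, $n\ge2k$ and $2^{-c_\eta k}\le\eps\le\eps_0$, then every single-copy protocol for quantum overlapping tomography with $\delta=1/3$, adaptive or not, uses $\Omega(8^k/(k^5\eps^{4-\eta}))$ copies.
\end{thm}

For fixed small $\eps$, $\delta=1/3$ and $2k\le n\le\exp(2^{o(k)})$, the exponent is therefore known in all four single-copy models:
\begin{center}
\begin{tabular}{l|l|l}
 & nonadaptive & adaptive between copies\\ \hline
single-qubit measurements & $10^{k+o(k)}$ (Refs.~\cite{Yu,ADLY}) & $10^{k+o(k)}$ (Refs.~\cite{Yu,ADLY})\\
arbitrary single-copy measurements & $10^{k+o(k)}$ (Ref.~\cite{Yu}, Theorem~\ref{thm:nonadaptive}) & $8^{k+o(k)}$ (Theorems~\ref{thm:main} and~\ref{thm:adaptive})
\end{tabular}
\end{center}
Neither entangled bases nor adaptivity alone lowers the base $10$. Together they give the base of a single marginal. This contrasts with full tomography in trace norm, where adaptivity gives no advantage~\cite{CHLLS}. Single-copy advantages from adaptivity have recently been found for structured families of states~\cite{Goldar}, for moment estimation~\cite{Liu26} and for stabilizer states~\cite{Bittel}.

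The idea of the upper bound is as follows. For each $S$ we keep a list of candidates for $\rho_S$. Ignore factors polynomial in $k$ and $1/\eps$. The logarithm of the list size starts at $4^k$, and an entangled measurement selects a good candidate at a cost of $2^k$ times this logarithm. So we can afford to learn a sparse random sample of the sets. We prove that overlapping marginals have much less joint entropy than independent ones would have. Because of this, the sample halves the logarithm of the list size for most sets, \textit{including sets that were never measured}. Each set is now half as expensive, so the next sample can be twice as dense. After $k$ stages the logarithm is $2^k$, and Pauli measurements finish all sets in parallel with $4^k\cdot2^k$ copies.

The entropy bound is related to Aaronson's learning theorem for quantum states~\cite{Aar} and to the product-state approximations of Brand\~ao and Harrow on graphs of high degree~\cite{BH}. The additional feature that we need is a gain of a factor $2$ for each heavily shared qubit of a set, on hypergraphs with arbitrary degrees.

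\section{Preliminaries}

Logarithms are natural unless a base is shown. The letters $C,c$ denote positive absolute constants, and $\|\cdot\|$ is the operator norm. The weight of a Pauli string $P$ is $\wt(P)$. On the $4^k$-dimensional real space of Hermitian $k$-qubit operators we use
\begin{align*}
\ip XY=2^k\tr(XY),\qquad \pn X^2=\ip XX=\sum_P\tr(PX)^2 .
\end{align*}
Thus $\|X\|_1\le\pn X=2^{k/2}\|X\|_2$. Distances and unit vectors refer to $\pn\cdot$ unless stated otherwise.

Let $S$ be a set of $k$ qubits and let $K\subseteq S$. Measure $K$ in a uniformly random Clifford basis, with outcome $|\psi\rangle$. Measure each $v\in S\setminus K$ in an independent random Pauli basis, with outcome $|\psi_v\rangle$. The \textit{snapshot with core $K$} is the classical shadow~\cite{HKP}
\begin{align*}
z=\big((2^{|K|}+1)|\psi\rangle\langle\psi|-I\big)\otimes\bigotimes_{v\in S\setminus K}\big(3|\psi_v\rangle\langle\psi_v|-I\big).
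\end{align*}
It satisfies $\E z=\rho_S$. The next lemma combines the two variance bounds of Ref.~\cite{HKP}.

\begin{lem}\label{lem:shadow}
If $|S\setminus K|\le j$, then $\E\ip ez^2\le4\cdot2^{k+j}$ for every unit vector $e$ and every state. Consequently, for a finite set $\mathcal E$ of unit vectors, $\cO(2^{k+j}\alpha^{-2}\log(2|\mathcal E|/\gamma))$ snapshots give estimates of all $\ip e{\rho_S}$, $e\in\mathcal E$, within $\alpha$, except with probability $\gamma$.
\end{lem}

\begin{proof}
Put $A=S\setminus K$ and write $z=z_K\otimes z_A$. For Pauli strings $P,Q$ on $A$,
\begin{align*}
\E\big[\tr(Pz_A)\tr(Qz_A)\big]=\tr\Big(\rho_A\bigotimes_{v\in A}G_{P_vQ_v}\Big),\qquad
G=\begin{pmatrix}I&X&Y&Z\\X&3I&0&0\\Y&0&3I&0\\Z&0&0&3I\end{pmatrix}.
\end{align*}
The norms of the blocks in each row of $G$ sum to $4$, so $\|G\|\le4$. Hence $O=\sum_Po_PP$ with real coefficients satisfies $\E\tr(Oz_A)^2\le4^{|A|}\sum_Po_P^2=2^{|A|}\tr O^2$. Put $e_K=\tr_A[(I\otimes z_A)e]$. Expanding $e$ in an orthonormal Hermitian basis on $K$ gives $\E\tr e_K^2\le2^j\tr e^2$.

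For a Clifford measurement on any state, $\tr(Oz_K)$ has variance at most $3\tr O^2$~\cite{HKP}, and so second moment at most $4\tr O^2$. Apply this to $e_K$, conditionally on the outcomes on $A$. We get $\E\tr(ez)^2\le4\cdot2^j\tr e^2=4\cdot 2^{j-k}$, which is the first claim. The second follows by taking medians of means.
\end{proof}

For a finite list $L$ of states, let $\mathcal E(L)$ be the set of unit vectors $(u-u')/\pn{u-u'}$ with $u\ne u'$ in $L$. Define the seminorm $\|X\|_L=\max_{e\in\mathcal E(L)}|\ip eX|\le\pn X$, where an empty maximum is $0$. Let $\pr_L(X)$ be a point of $L$ nearest to $X$. We use the following Euclidean form of minimum-distance selection~\cite{Yatracos}.

\begin{observation}\label{obs:project}
For all Hermitian $X$ and $r$, we have $\pn{\pr_L(X)-r}\le\dist(r,L)+2\|X-r\|_L$.
\end{observation}

\begin{proof}
Put $u=\pr_L(X)$ and $u'=\pr_L(r)$. We may assume $u\ne u'$. Then
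\begin{align*}
\pn{u-r}^2-\pn{u'-r}^2&=\pn{u-X}^2-\pn{u'-X}^2+2\ip{u-u'}{X-r}\\
&\le2\|X-r\|_L\big(\pn{u-r}+\pn{u'-r}\big).
\end{align*}
Divide by the last factor.
\end{proof}

The coefficient $1$ in front of $\dist(r,L)$ matters, because we apply this observation $k+1$ times in succession.

\section{The Entropy of Overlapping Marginals}

This section bounds the number of essentially different tuples of marginals that a quantum state can have.

\begin{thm}\label{thm:entropy}
Let $S_1,\dots,S_m$ be $k$-sets of qubits, not necessarily distinct. Let $a\ge0$ and weights $y_v\ge0$ satisfy
\begin{align}\label{eq:weights}
2^{-|S_i\setminus U|}\le a+\sum_{v\in U}y_v\qquad\text{for all $i$ and all }U\subseteq S_i ,
\end{align}
and put $Y=\sum_vy_v$. For every $\alpha>0$ there is a finite set $\cC$ of tuples $\omega=(\omega_1,\dots,\omega_m)$ of $k$-qubit states with
\begin{align*}
\log|\cC|\le C_0\,4^k\,(Y+kma)/\alpha^2 ,
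\end{align*}
such that for every state $\rho$ some $\omega\in\cC$ satisfies $\sum_i\pn{\omega_i-\rho_{S_i}}\le\alpha m$. Here $C_0\ge1$ is an absolute constant.
\end{thm}

For example, if every qubit lies in exactly $d$ sets, we may take $y_v=1$ and $a=2^{-k}$. At constant $\alpha$, the entropy per set is then $\cO(k4^k/d+k2^k)$. If the sets share $j$ qubits and are otherwise disjoint, take $y_v=1$ on the shared qubits, $y_v=0$ elsewhere, and $a=2^{-j}$. For large $m$ the entropy per set is then $\cO(k4^k/2^j)$.

The proof starts from a hypergraph version of the monogamy of singlets. The case of a single shared qubit is well known~\cite{KKR}.

\begin{lem}\label{lem:bell}
Let $T_1,\dots,T_q$ be subsets of a set $V$ of qubits. Let $\Phi_l$ be the projector onto $|T_l|$ Bell pairs between $T_l$ and a register $R_l$, where the registers $R_l$ are disjoint from $V$ and from one another. Then
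\begin{align*}
\Big\|\sum_{l=1}^q\Phi_l\Big\|\le\Gamma:=\max\sum_{l=1}^q2^{-|T_l\setminus U_l|},
\end{align*}
where the maximum is over pairwise disjoint sets $U_l\subseteq T_l$.
\end{lem}

\begin{proof}
Write $\Phi_l=\bigotimes_{v\in T_l}\pi_{v,l}$, where $\pi_{v,l}$ is the Bell projector on $v$ and its partner in $R_l$. For $l\ne l'$ we have $\|\pi_{v,l}\pi_{v,l'}\|=1/2$. A word $\Phi_{l_1}\cdots\Phi_{l_s}$ is a tensor product over $v$ of words in the projectors $\pi_{v,l}$. For any projectors, $\|\pi_1\pi_2\cdots\pi_r\|\le\prod_t\|\pi_t\pi_{t+1}\|$. So the word pays a factor $1/2$ whenever a qubit is used by an index different from the one that used it last.

Let $U_l(t)$ be the set of qubits whose last use before step $t$ was by the index $l$. Allowing a factor $2$ for the first use of each qubit, we get
\begin{align*}
\|\Phi_{l_1}\cdots\Phi_{l_s}\|\le2^{|V|}\prod_{t=1}^s2^{-|T_{l_t}\setminus U_{l_t}(t)|}.
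\end{align*}
For fixed $l_1,\dots,l_{t-1}$ the sets $U_l(t)$ are pairwise disjoint, so the $t$-th factor sums over $l_t$ to at most $\Gamma$. Summing over $l_s,l_{s-1},\dots,l_1$ in this order gives $\|\sum_l\Phi_l\|^s\le2^{|V|}\Gamma^s$. Let $s\to\infty$.
\end{proof}

Next we turn monogamy into a norm bound for a random local Hamiltonian. For related bounds in spin-glass and SYK models, see Refs.~\cite{AGK,BKM}.

\begin{lem}\label{lem:norm}
Assume \eqref{eq:weights}. Let $H=2^{-k}\sum_{i=1}^m\sum_Pg_{i,P}P$, where $P$ runs over the $4^k$ Pauli strings on $S_i$ and the $g_{i,P}$ are independent standard Gaussians. Then
\begin{align*}
\E\|H\|\le3\sqrt{m(Y+kma)} .
\end{align*}
\end{lem}

\begin{proof}
We regard $H$ as acting on $V=\bigcup_iS_i$, which has at most $km$ qubits. For $\nu=(i,P)$ put $A_\nu=2^{-k}P$. Introduce one bosonic mode $b_\nu$ for each $\nu$. In the vacuum $|\Omega\rangle$, the commuting operators $b_\nu+b_\nu^\dagger$ are independent standard Gaussians. With $B=\sum_\nu b_\nu^\dagger\otimes A_\nu$, it follows that
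\begin{align}\label{eq:fock}
\E\tr H^{2p}=\sum_{x\in\{0,1\}^V}\big\|(B+B^\dagger)^p|\Omega\rangle|x\rangle\big\|^2 .
\end{align}

Put $W_i=2^{-k}\sum_P|i,P\rangle\otimes P$ and $W=\sum_iW_i$. Each $W_i$ is an isometry. On the $q$-particle sector, the operator $BB^\dagger=\sum_{\nu,\nu'}b_\nu^\dagger b_{\nu'}\otimes A_\nu A_{\nu'}$ is the restriction to symmetric tensors of $\sum_{l=1}^q(WW^\dagger)_l$. Here the $l$-th term acts on particle $l$ and on $V$. By Cauchy--Schwarz, $WW^\dagger\le m\sum_iW_iW_i^\dagger$.

Let $R,R'$ be $k$-qubit registers and let $|\Phi\rangle$ denote $k$ Bell pairs. Identify the one-particle basis vectors $|i,P\rangle$ with the orthonormal vectors $|i\rangle\otimes(\overline P\otimes I)|\Phi\rangle_{RR'}$. Since $\sum_PP\otimes\overline P=4^k|\Phi\rangle\langle\Phi|$,
\begin{align*}
W_i|\psi\rangle=2^k\,|i\rangle\otimes|\Phi\rangle\langle\Phi|_{S_iR}\,\big(|\psi\rangle\otimes|\Phi\rangle_{RR'}\big).
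\end{align*}
Hence the projector $W_iW_i^\dagger$ is at most $|i\rangle\langle i|\otimes|\Phi\rangle\langle\Phi|_{S_iR}$. The resulting upper bound on $\sum_l(WW^\dagger)_l$ is block diagonal in the labels $i_1,\dots,i_q$ of the particles. Each block is $m$ times an operator of the form in Lemma~\ref{lem:bell}, with $T_l=S_{i_l}$. By \eqref{eq:weights} and the disjointness of the sets $U_l$, we have $\Gamma\le Y+qa$.

So $B$ and $B^\dagger$ have norm at most $\sqrt{m(Y+pa)}$ between sectors with at most $p$ particles. Equation~\eqref{eq:fock} gives $\E\tr H^{2p}\le2^{km}(4m(Y+pa))^p$. Take $p=km$ and use $\E\|H\|\le(\E\tr H^{2p})^{1/(2p)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Consider the set of vectors $(\tr(P\rho_{S_i}))_{i,P}$, as $\rho$ ranges over all states. Its Gaussian width is
\begin{align*}
\E\sup_\rho\sum_{i,P}g_{i,P}\tr(P\rho_{S_i})\le2^k\,\E\|H\| .
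\end{align*}
Sudakov's inequality~\cite{Vershynin} states that a subset of Euclidean space with Gaussian width $w$ contains a $t$-net of size at most $\exp(Cw^2/t^2)$. Take $t=\alpha\sqrt m$ and apply Lemma~\ref{lem:norm}. This gives a set $\cC$ of the stated size in which some $\omega$ has $\sum_i\pn{\omega_i-\rho_{S_i}}^2\le\alpha^2m$. The claim follows by Cauchy--Schwarz.
\end{proof}

\section{Tomography of Most Marginals Using Clifford Measurements}

We now prove Theorem~\ref{thm:average}. Only sets in the support of $\mu$, and qubits in these sets, are considered. Put
\begin{align*}
\gamma=\frac1{2600k},\qquad\alpha=\gamma\eps,\qquad\beta_b=\frac{7C_0k^3\,4^k}{2^b\,\alpha^2\gamma}\quad(0\le b\le k),\qquad\varphi(t)=\min\{t/\eps,1\}.
\end{align*}
Then $\beta_b\ge1/\gamma$ for all $b$. The function $\varphi$ is nondecreasing and subadditive, and $\varphi(\alpha)=\gamma$. Let $N_1$ be the least multiple of $2^k$ above $C\,2^k\beta_0/\alpha^2$, for a sufficiently large constant $C$. Thus $N_1=\cO(k^88^k/\eps^4)$.

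For $b=0,1,\dots,k$ we construct random lists $L_S^b$ of states such that
\begin{align}\label{eq:invariant}
\log|L^b_S|\le2\beta_b\quad\text{for every }S,\qquad\E_{S\sim\mu}\,\E\,\varphi\big(\dist(\rho_S,L^b_S)\big)\le(1+20b)\gamma .
\end{align}
For $b=0$, take an $\alpha$-net of all $k$-qubit states. Theorem~\ref{thm:entropy} with $m=1$, $a=1$ and $Y=0$ provides one of the required size.

Now fix $1\le b\le k$. Stage $b$ uses fresh copies. We condition on the lists $L_S=L_S^{b-1}$ and write $\beta=\beta_b$.

\subsection{The measurement}

Let $x_v\in(0,1]$ be the probability $\mu\{S:v\in S\}$ rounded up to a power of two. Then $\sum_vx_v\le2k$. For a set $S$, list the numbers $x_v$, $v\in S$, as $x_{(0)}\ge\dots\ge x_{(k-1)}$. Let $j$ be the least index in $\{0,\dots,b-1\}$ that minimizes $2^jx_{(j)}$, and put $\theta=x_{(j)}$. We call $(\theta,j)$ the \textit{type} of $S$, and
\begin{align*}
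K(S)=\{v\in S:x_v\le\theta\}
\end{align*}
its \textit{core}. At most $j$ qubits of $S$ lie outside the core. These are the qubits in greatest demand. Write $\mu(\theta,j)$ for the probability of a type, and define the integer $m_{\theta,j}=2^{b-j}/\theta$.

\begin{algorithm}
Take a pool of $2kN_1/\gamma$ copies of $\rho$\;
Go through the types $(\theta,j)$ in order of nonincreasing $\theta$. For each type, draw $m_{\theta,j}$ sets from $\mu$, independently and one after another, and keep those that have this type\;
Whenever a set $S$ is kept, find the first $2^{j-b}N_1$ copies on which no qubit of $S$ is reserved, and reserve $K(S)$ on them. If there are too few such copies, reserve nothing and call the draw unserved\;
On each copy, measure every reserved core in a random Clifford basis, and every other qubit in a random Pauli basis\;
\caption{The measurement of stage $b$}
\end{algorithm}

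The measurement depends on $\mu$ but not on the lists. So the measurements of all stages can be fixed in advance.

\begin{observation}\label{obs:causal}
Each served draw $S$ yields $2^{j-b}N_1$ independent snapshots of $\rho_S$ with core $K(S)$. Moreover, the draws made before any given moment, together with their snapshots, are independent of the draws made from that moment on.
\end{observation}

\begin{proof}
Consider a copy assigned to $S$. No earlier core meets $S$ on this copy, and no later core meets $K(S)$. No later core meets $S\setminus K(S)$ either, because these qubits have $x_v>\theta$, while later cores contain only qubits with $x_v\le\theta$. This proves the first claim. It also shows that later draws never change the measurement on a qubit read by an earlier draw. The second claim follows by no-signalling.
\end{proof}

Snapshots of different draws may be strongly correlated, since they can come from the same copy. We never assume that they are independent.

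\begin{observation}\label{obs:good}
For each kept draw $S$ we can compute numbers $f(e)$, $e\in\mathcal E(L_S)$, such that, conditionally on $S$, with probability at least $1-2\gamma$ we have $|f(e)-\ip e{\rho_S}|\le\alpha$ for all $e$.
\end{observation}

\begin{proof}
Fix a qubit $v$. The expected number of copies requested by draws whose cores contain $v$ is
\begin{align*}
\sum_{(\theta,j)}m_{\theta,j}\,2^{j-b}N_1\;\mu\{S\text{ of type }(\theta,j):v\in K(S)\}\le\frac{N_1}{x_v}\,\mu\{S:v\in S\}\le N_1 .
\end{align*}
Here we used that $m_{\theta,j}2^{j-b}=1/\theta$, and that $v\in K(S)$ implies $\theta\ge x_v$. A draw $S$ is independent of the earlier draws. So the expected number of copies on which some qubit of $S$ is already reserved is at most $kN_1$. By Markov's inequality, at least half of the pool is available except with probability $\gamma$, and then $S$ is served. If $S$ is unserved, set $f=0$.

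By \eqref{eq:invariant}, $|\mathcal E(L_S)|\le\exp(4\beta_{b-1})=\exp(8\beta)$. Lemma~\ref{lem:shadow} therefore needs $\cO(2^{k+j}\beta/\alpha^2)$ snapshots to reach failure probability $\gamma$. This is at most $2^{j-b}N_1$ by the choice of $N_1$.
\end{proof}

\subsection{Shortening the lists}

The types were chosen so that the sets of one type satisfy the hypothesis of Theorem~\ref{thm:entropy} with small weights.

\begin{observation}\label{obs:types}
For each type $(\theta,j)$ there are weights $y_v$, with sum $Y_{\theta,j}$, such that all sets of that type satisfy \eqref{eq:weights} with $a=2^{-b}$. Moreover,
\begin{align*}
\sum_{(\theta,j)}\frac{Y_{\theta,j}}{m_{\theta,j}}\le6k^3\,2^{-b}.
\end{align*}
\end{observation}

\begin{proof}
Put $\lambda=2^j\theta$. Set $y_v=\min\{x_v/\lambda,1\}$ if $x_v\ge2^{-b}\lambda$, and $y_v=0$ otherwise. Let $S$ have this type, let $U\subseteq S$, and put $i=|S\setminus U|$. If $i\ge b$, then $2^{-i}\le a$. If $i<b$, then $U$ contains a qubit $v$ with $x_v\ge x_{(i)}$. The minimality of $j$ gives $x_{(i)}\ge2^{-i}\lambda$, so $y_v\ge2^{-i}$.

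Each $\lambda$ is a power of two and comes from at most $k$ types. Also $m_{\theta,j}=2^b/\lambda$. Hence the sum in the statement is at most
\begin{align*}
k2^{-b}\sum_v\ \sum_{\lambda\le2^bx_v}\min\{x_v,\lambda\}\le k2^{-b}\sum_v(b+2)x_v\le6k^32^{-b},
\end{align*}
where $\lambda$ runs over powers of two.
\end{proof}

Fix a type and put $m=m_{\theta,j}$. Let $S_1,\dots,S_m$ be the draws for this type, of which $m'$ are kept. Apply Theorem~\ref{thm:entropy} to the kept draws, choosing the net $\cC$ by a fixed rule from the sequence $S_1,\dots,S_m$. The coordinates of $\omega\in\cC$ are indexed by the kept positions, and
\begin{align}\label{eq:netsize}
\log|\cC|\le C_04^k\big(Y_{\theta,j}+k2^{-b}m'\big)/\alpha^2 .
\end{align}
For a kept position $i$, let $f_i$ be the estimates from Observation~\ref{obs:good}. Define a true loss and an observed loss by
\begin{align*}
\ell_i(\omega)=\varphi\big(\|\omega_i-\rho_{S_i}\|_{L_{S_i}}\big),\qquad
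\hat\ell_i(\omega)=\varphi\Big(\max_{e\in\mathcal E(L_{S_i})}|\ip e{\omega_i}-f_i(e)|\Big).
\end{align*}
At the other positions both losses are zero. Put $\zeta_i=\max_\omega|\ell_i(\omega)-\hat\ell_i(\omega)|\le1$. When the estimates are accurate, $\zeta_i\le\gamma$. So Observation~\ref{obs:good} gives $\E\zeta_i\le3\gamma\,\mu(\theta,j)$.

We run exponential weights~\cite{CBL} on the net. Define
\begin{align*}
w_i(\omega)\propto\exp\Big(-\beta\sum_{l<i}\hat\ell_l(\omega)\Big),\qquad
\Lambda_i=-\frac1\beta\log\sum_{\omega\in\cC}w_i(\omega)\exp(-\beta\ell_i(\omega))\in[0,1],
\end{align*}
where $w_i$ is a probability distribution on $\cC$. Define $\hat\Lambda_i$ in the same way from $\hat\ell_i$. Then $\Lambda_i\le\hat\Lambda_i+\zeta_i$. The sum of the $\hat\Lambda_i$ telescopes:
\begin{align*}
\sum_i\hat\Lambda_i=-\frac1\beta\log\Big(\frac1{|\cC|}\sum_{\omega\in\cC}\exp\Big(-\beta\sum_i\hat\ell_i(\omega)\Big)\Big)
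\le\min_{\omega\in\cC}\sum_i\hat\ell_i(\omega)+\frac{\log|\cC|}\beta .
\end{align*}
By the covering property, some $\omega\in\cC$ has $\sum_i\ell_i(\omega)\le\gamma m'$. Therefore
\begin{align*}
\sum_i\Lambda_i\le\gamma m'+2\sum_i\zeta_i+\frac{\log|\cC|}{\beta}.
\end{align*}
Take expectations, using $\E m'=m\,\mu(\theta,j)$. Divide by $m$ and sum over the types. By \eqref{eq:netsize} and Observation~\ref{obs:types},
\begin{align}\label{eq:regret}
\sum_{(\theta,j)}\frac1{m_{\theta,j}}\sum_{i=1}^{m_{\theta,j}}\E\Lambda_i\le7\gamma+\frac{C_04^k(6k^3+k)2^{-b}}{\alpha^2\beta}\le8\gamma .
\end{align}

We now pass from the sampled sets to an arbitrary set $S$, by an online-to-batch conversion that needs no further measurement. Let $S_1,\dots,S_m$ be the draws for the type of $S$.

\begin{algorithm}
Choose $i$ uniformly from $\{1,\dots,m\}$, and draw fresh sets $S'_{i+1},\dots,S'_m$ from $\mu$\;
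Form the net $\cC$ of the sequence $S_1,\dots,S_{i-1},S,S'_{i+1},\dots,S'_m$\;
Compute $w_i$ on this net from the estimates obtained for $S_1,\dots,S_{i-1}$\;
Draw $\lfloor\exp(2\beta)\rfloor$ independent samples $\omega$ from $w_i$, and let $L_S^b$ consist of the states $\pr_{L_S}(\omega_i)$\;
\caption{The new list of a set $S$}
\end{algorithm}

The size bound in \eqref{eq:invariant} holds by construction. Let $\ell$ and $\Lambda(S)$ denote $\ell_i$ and $\Lambda_i$ for the modified sequence. They depend on $\rho$, and are used only in the analysis.

Fix a type and a position $i$. By Observation~\ref{obs:causal}, replacing $S_i,\dots,S_m$ by fresh draws $S,S'_{i+1},\dots,S'_m$ from $\mu$ leaves unchanged the joint law of the sequence and the estimates at positions before $i$. The quantity $\Lambda_i$ is a function of these data, and it vanishes when the $i$-th set has a different type. Thus $\E_{S\sim\mu}\E\,\Lambda(S)$ equals the left side of \eqref{eq:regret}, and is at most $8\gamma$.

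Let $p$ be the $w_i$-probability of the event $\ell(\omega)\le\Lambda(S)+1/\beta$. The definition of $\Lambda(S)$ gives
\begin{align*}
\exp(-\beta\Lambda(S))\le p+\exp(-\beta\Lambda(S)-1).
\end{align*}
Since $\Lambda(S)\le1$, it follows that $p\ge\exp(-\beta)/2$. So the samples all miss this event with probability at most $\exp(-\exp(\beta)/4)\le\gamma$. As $1/\beta\le\gamma$, the smallest value of $\ell$ among the samples has expectation at most $10\gamma$, on average over $S\sim\mu$. By Observation~\ref{obs:project}, every sample $\omega$ satisfies
\begin{align*}
\varphi\big(\dist(\rho_S,L_S^b)\big)\le\varphi\big(\dist(\rho_S,L_S)\big)+2\ell(\omega).
\end{align*}
This proves \eqref{eq:invariant} for $b$.

\subsection{The last step}

After stage $k$, measure $N_1$ further copies in random Pauli bases. Every $S$ receives $N_1$ snapshots with empty core. Since $4^k\beta_k=2^k\beta_0$, Lemma~\ref{lem:shadow} with $j=k$ shows that these estimate $\ip e{\rho_S}$ within $\alpha$ for all $e\in\mathcal E(L_S^k)$, except with probability $\gamma$ for each $S$.

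Choose a Hermitian $X$ that agrees with these estimates within $\alpha$, or $X=0$ if there is none. Output $\sigma_S=\pr_{L_S^k}(X)$. When the estimates are accurate, $\|X-\rho_S\|_{L_S^k}\le2\alpha$. Observation~\ref{obs:project} and \eqref{eq:invariant} now give
\begin{align*}
\E_{S\sim\mu}\Pr\big(\pn{\sigma_S-\rho_S}>\eps\big)\le\E_{S\sim\mu}\,\E\,\varphi\big(\pn{\sigma_S-\rho_S}\big)\le(20k+6)\gamma\le0.01 .
\end{align*}
The protocol uses $k\cdot2kN_1/\gamma+N_1=\cO(k^{11}8^k/\eps^4)$ copies. This proves Theorem~\ref{thm:average}.

\section{Quantum Overlapping Tomography}

We first prove the two lower bounds, which show what is needed to learn every marginal. We then complete the proof of Theorem~\ref{thm:main}.

\subsection{Nonadaptive Measurement Lower Bound}

In both lower bounds we may assume $n=2k$, by fixing all other qubits in the maximally mixed state. We write POVMs with discrete outcomes; in general the sums become integrals. For a state $\tau$ and a POVM $\cM=\{M_x\}$, put
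\begin{align*}
a_{S,w}(\tau)=\sum_{P\text{ on }S,\ \wt(P)=w}\tr(P\tau)^2,\qquad
J_{S,w}(\cM)=\sum_x\frac{\tr M_x}{2^n}\,a_{S,w}\Big(\frac{M_x}{\tr M_x}\Big).
\end{align*}
The coefficients $\tr M_x/2^n$ sum to one. The next lemma is an Assouad-type argument. Its hard instances, random perturbations along Pauli strings of high weight, follow Ref.~\cite{ADLY}. We plant them on several overlapping sets at once.

\begin{lem}\label{lem:assouad}
There is a constant $0<\eps_0<1$ with the following property. Let $k$ be sufficiently large, let $w\in\{\lceil3k/4\rceil,\lceil9k/10\rceil\}$, and put $R=\binom kw3^w$. Let $\eps\le\eps_0$, and let $S_1,\dots,S_D$ be $k$-sets with $D\le\max\{1,\eps_0^2/(k\eps^2)\}$. Suppose that a single-copy protocol solves Problem~\ref{prob:qot} for these sets with $\delta=1/3$. Then, on some input state, its POVMs $\cM_1,\dots,\cM_N$ satisfy
\begin{align*}
\E\sum_{t=1}^N\sum_{i=1}^DJ_{S_i,w}(\cM_t)\ge\frac{cDR^2}{\eps^2}.
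\end{align*}
\end{lem}

\begin{proof}
Let $\cP_i$ be the set of the $R$ Pauli strings of weight $w$ on $S_i$, and let $\cP=\bigcup_i\cP_i$. For uniformly random $z\in\{\pm1\}^{\cP}$, put $H_z=\sum_{P\in\cP}z_PP$ and $H_{z,i}=\sum_{P\in\cP_i}z_PP$.

We use two bounds from Ref.~\cite{BBvH}, Eqs.~(1.2) and (1.11). For Hermitian $d\times d$ matrices $A_s$ and independent standard Gaussians $g_s$,
\begin{align*}
\E\Big\|\sum_sg_sA_s\Big\|\le C\min\big\{\sigma\sqrt{\log d},\ \sigma+v(\log d)^{3/2}\big\},
\end{align*}
where $\sigma^2=\|\sum_sA_s^2\|$ and $v^2=\sup_{\|X\|_2\le1}\sum_s|\tr(A_sX)|^2$. By Jensen's inequality the same holds for random signs, with another constant. For $H_{z,i}$ we have $d=v^2=2^k$ and $\sigma^2=R\ge3^k$. Hence, for an absolute constant $\kappa$,
\begin{align*}
\E\|H_{z,i}\|\le\kappa\sqrt R,\qquad\E\|H_z\|\le\kappa\sqrt{kDR}.
\end{align*}

Put $h=100\kappa\eps/\sqrt R$ and $\rho_z=(I+hH_z)/2^n$. For small $\eps_0$ we have $h\,\E\|H_z\|\le1/200$, by the first bound if $D=1$ and by the second otherwise. In particular $h\le1/200$, and the set $\mathcal G=\{z:h\|H_z\|\le1/2\}$ has probability at least $0.99$. Let $z^P$ be $z$ with the coordinate $P$ flipped. For $z\in\mathcal G$, both $\rho_z$ and $\rho_{z^P}$ are states, and both are at least $I/(4\cdot2^n)$.

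From the output of the protocol, choose $\hat z$ so that the marginals of $\rho_{\hat z}$ on all $S_i$ are within $\eps$ of the output in trace norm. If this is impossible, choose $\hat z$ arbitrarily. When $z\in\mathcal G$ and the protocol succeeds,
\begin{align*}
2h\,\big|\{P\in\cP_i:\hat z_P\ne z_P\}\big|=\tr\big(H_{z,i}(\rho_z-\rho_{\hat z})\big)\le2\eps\|H_{z,i}\| .
\end{align*}
Let $q_P(z)$ be the probability that $\hat z_P\ne z_P$ on input $\rho_z$, or $1$ if $\rho_z$ is not a state. Choose $z$, $i$ and $P\in\cP_i$ uniformly. The last display gives $\E q_P(z)\le0.01+1/3+0.01$.

Let $p_z$ be the law of the transcript on input $\rho_z$. For $z\in\mathcal G$ we have $q_P(z)+q_P(z^P)\ge1-\mathrm{TV}(p_z,p_{z^P})$. Averaging gives $\E[1_{\mathcal G}\,\mathrm{TV}(p_z,p_{z^P})]\ge1/4$. By the inequalities of Pinsker and Jensen,
\begin{align*}
\E\big[1_{\mathcal G}\,\mathrm{KL}(p_z\|p_{z^P})\big]\ge1/8 .
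\end{align*}
Now apply the chain rule, and bound each conditional divergence by the $\chi^2$-divergence. For $z\in\mathcal G$ this gives
\begin{align*}
\mathrm{KL}(p_z\|p_{z^P})\le16h^2\;\E_{p_z}\sum_{t=1}^N\ \sum_{M_x\in\cM_t}\frac{\tr(PM_x)^2}{2^n\tr M_x}.
\end{align*}
Average over the $DR$ pairs $(i,P)$. It follows that for some $z\in\mathcal G$ the expectation in the statement is at least $DR/(128h^2)$.
\end{proof}

The next observation is a bound on sector lengths; see Ref.~\cite{WG} for these quantities. It says that on a random set $S$, no state makes $a_{S,w}$ much larger than a pure product state does.

\begin{observation}\label{obs:sector}
Let $\tau$ be a state of $n=2k$ qubits and let $S$ be a uniformly random $k$-set. For $1\le w\le k$,
\begin{align*}
\E_S\,a_{S,w}(\tau)\le2\sqrt k\binom kw .
\end{align*}
\end{observation}

\begin{proof}
For $0\le t\le1$, the operator $I+t(X\otimes X+Y\otimes Y+Z\otimes Z)$ has eigenvalues $1+t$ and $1-3t$, so its norm is $1+t$. Evaluating its $n$-th tensor power on $\tau\otimes\tau$ gives $\sum_Pt^{\wt(P)}\tr(P\tau)^2\le(1+t)^n$. Take $t=w/(n-w)\le1$. Then
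\begin{align*}
\sum_{\wt(P)=w}\tr(P\tau)^2\le\frac{n^n}{w^w(n-w)^{n-w}}\le\sqrt{2n}\binom nw ,
\end{align*}
by the standard entropy estimate for binomial coefficients. A string of weight $w$ is supported on $S$ with probability $\binom kw/\binom nw$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonadaptive}]
Take $w=\lceil9k/10\rceil$. For a nonadaptive protocol, $\E\sum_tJ_{S,w}(\cM_t)$ does not depend on the input. By Observation~\ref{obs:sector}, it is at most $2\sqrt k\binom kwN$ for some $S$. Lemma~\ref{lem:assouad}, applied to this set alone, gives
\begin{align*}
N\ge\frac{c\binom kw9^w}{2\sqrt k\,\eps^2}.
\end{align*}
By Stirling's formula, $\binom kw9^w=\Omega(10^k/\sqrt k)$.
\end{proof}

\subsection{Adaptive Measurement Lower Bound}

An adaptive protocol can locate one hard set and concentrate on it. Lemma~\ref{lem:assouad} allows about $1/(k\eps^2)$ hard sets, so we look for a family of this size that no measurement serves well simultaneously. We first prove a sampling statement, in the spirit of restricted isometry bounds for Pauli measurements~\cite{Liu11}. Throughout, $S$ is a uniformly random $k$-subset of the $2k$ qubits.

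\begin{lem}\label{lem:sample}
For $1\le D\le2^k$ there are $k$-sets $S_1,\dots,S_D$ such that every difference $X=\sigma-\sigma'$ of two states satisfies
\begin{align*}
\sum_{i=1}^D\|X_{S_i}\|_2^2\le Ck^3+CD\,\E_S\|X_S\|_2^2 .
\end{align*}
\end{lem}

\begin{proof}
B\u adescu, O'Donnell and Wright (Theorem~1.4 of Ref.~\cite{BOW}) give a measurement on $\cO(1/t^2)$ copies of two unknown states that distinguishes, with bounded error, Hilbert--Schmidt distance at most $0.99t$ from distance greater than $t$. Repeat it $\cO(k)$ times on the marginals on $S$ and take the majority. This gives an effect $0\le T_{S,t}\le I$ on $\cO(k/t^2)$ copies of $\sigma\otimes\sigma'$. It accepts with probability at least $1/2$ if $\|X_S\|_2>t$, and at most $2^{-k}$ if $\|X_S\|_2\le t/2$. The dimension $d_t$ of the underlying space satisfies $\log d_t=\cO(k^2/t^2)$. This measurement is only a device in the proof.

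Choose $S_1,\dots,S_D$ independently and uniformly. Lieb's concavity theorem gives $\E\tr\exp(A+T)\le\tr\exp(A+\log\E e^T)$ for a fixed Hermitian $A$ and a random Hermitian $T$~\cite{Tropp}. If $0\le T\le I$, then $\log\E e^T\le(e-1)\E T\le2\,\E T$. Applying this $D$ times, we obtain
\begin{align*}
\E\tr\exp\Big(\sum_iT_{S_i,t}-2D\,\E_ST_{S,t}\Big)\le d_t .
\end{align*}
By Markov's inequality and a union bound, some choice of the sets satisfies
\begin{align*}
\sum_iT_{S_i,t}\le2D\,\E_ST_{S,t}+\cO(k^2/t^2)\,I\qquad\text{for all }t\in\{1,\tfrac12,\dots,2^{-k}\}.
\end{align*}
Evaluate this inequality on copies of $\sigma\otimes\sigma'$ and use $D\le2^k$. This gives
\begin{align*}
\big|\{i:\|X_{S_i}\|_2>t\}\big|\le4D\,\Pr\nolimits_S\big(\|X_S\|_2>t/2\big)+\cO(k^2/t^2).
\end{align*}
Multiply by $t^2$ and sum over the $k+1$ values of $t$. The lemma follows, because for $0\le x\le2$ we have $x^2\le4^{-k}+4\sum_{t<x}t^2$ and $\sum_{t<2x}t^2\le6x^2$.
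\end{proof}

\begin{lem}\label{lem:incompatible}
For $0<\eta\le1$ there is $0<c_\eta\le1/2$ such that the following holds for all $k$ sufficiently large in terms of $\eta$. Let $w=\lceil3k/4\rceil$ and $1\le D\le2^{2c_\eta k}$. Then the sets of Lemma~\ref{lem:sample} satisfy
\begin{align*}
\sum_{i=1}^Da_{S_i,w}(\tau)\le Ck^3\,2^k\,D^{\eta/2}\qquad\text{for every state }\tau .
\end{align*}
\end{lem}

\begin{proof}
We filter out the weights near $k/2$, where product states have most of their mass. Let $\cW$ be the linear map with $\cW(P)=\wt(P)P$. It equals $\sum_v(\mathrm{id}-\mathcal D_v)$, where $\mathcal D_v$ completely depolarizes the qubit $v$. So it increases the trace norm by a factor of at most $4k$. For an integer $s\ge1$, put
\begin{align*}
g(u)=\Big(\frac{4u-2k}k\Big)^s,\qquad X=18^{-s}\,g(\cW)\big(\tau-I/2^n\big).
\end{align*}
Then $X$ is Hermitian and traceless, and $\|X\|_1\le2$. Hence it is a difference of two states. For every $k$-set $S$,
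\begin{align*}
2^k\,18^{2s}\,\|X_S\|_2^2=\sum_{u=1}^kg(u)^2a_{S,u}(\tau)\ge a_{S,w}(\tau),
\end{align*}
because $g(w)\ge1$. Let $\xi_1,\dots,\xi_k$ be independent uniform signs. By Observation~\ref{obs:sector},
\begin{align*}
18^{2s}\,\E_S\|X_S\|_2^2\le2\sqrt k\sum_{u=0}^k2^{-k}\binom kug(u)^2
=2\sqrt k\;\E\Big(\frac2k\sum_{i=1}^k\xi_i\Big)^{2s}\le2\sqrt k\Big(\frac{4s}k\Big)^s .
\end{align*}
The last step uses $\E(\sum_i\xi_i)^{2s}\le(2s-1)!!\,k^s\le(sk)^s$. Lemma~\ref{lem:sample} now gives
\begin{align*}
\sum_ia_{S_i,w}(\tau)\le C\,2^k\Big(18^{2s}k^3+2\sqrt k\,D\,(4s/k)^s\Big).
\end{align*}
Put $Q=18^{4/\eta}$ and $s=\lfloor\log_QD\rfloor+1$. Then $18^{2s}\le324\,D^{\eta/2}$. If $c_\eta$ is small and $k$ is large, then $4s/k\le1/Q$, and so $D(4s/k)^s\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Take $D=\max\{1,\lfloor\eps_0^2/(k\eps^2)\rfloor\}$. Then $\eps_0^2/(2k\eps^2)\le D\le\eps^{-2}\le2^{2c_\eta k}$. For the sets of Lemma~\ref{lem:incompatible}, every POVM satisfies $\sum_iJ_{S_i,w}(\cM)\le Ck^32^kD^{\eta/2}$, however it was chosen. For $w=\lceil3k/4\rceil$ we have $R=\Omega(4^k/\sqrt k)$. Lemma~\ref{lem:assouad} therefore gives
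\begin{align*}
N=\Omega\Big(\frac{8^kD^{1-\eta/2}}{k^4\eps^2}\Big)=\Omega\Big(\frac{8^k}{k^5\eps^{4-\eta}}\Big),
\end{align*}
as claimed.
\end{proof}

\subsection{Adaptive Measurement Upper Bound}

It remains to pass from most marginals to all of them. The point is that Pauli measurements can check a candidate for $\rho_S$ more cheaply than they can find one.

\begin{observation}\label{obs:test}
Given states $(u_S)_{S\in\cF}$, random Pauli measurements on $\cO(8^k/\eps^2)$ fresh copies yield a test for every $S$ with the following property. For each fixed $S$, with probability at least $0.99$, the test accepts if $\pn{u_S-\rho_S}\le\eps$, and rejects if $\pn{u_S-\rho_S}>2\eps$.
\end{observation}

\begin{proof}
Let $\bar z$ and $\bar z'$ be the averages of two independent batches of $s$ snapshots of $\rho_S$ with empty core. By Lemma~\ref{lem:shadow}, each has covariance at most $4^{k+1}/s$ times the identity, on a space of dimension $4^k$. Put $\Delta=\pn{u_S-\rho_S}$. The statistic $\ip{\bar z-u_S}{\bar z'-u_S}$ has mean $\Delta^2$ and variance at most
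\begin{align*}
2\cdot\frac{4^{k+1}}s\,\Delta^2+4^k\Big(\frac{4^{k+1}}s\Big)^2 .
\end{align*}
Accept when the statistic is at most $2\eps^2$. For $s=\lceil C8^k/\eps^2\rceil$, Chebyshev's inequality gives the claim.
\end{proof}

We combine this test with Theorem~\ref{thm:average} by boosting~\cite{FS}. Li~\cite{Li} uses a similar loop of checking and reweighting for shadow tomography with two-copy measurements.

\begin{algorithm}
Give every $S\in\cF$ weight $1$\;
\For{$t=1$ \KwTo $T=\lceil C\log(M/\delta)\rceil$}{
Apply Theorem~\ref{thm:average} on fresh copies, with $\mu$ proportional to the current weights, to obtain candidates $u_S^t$\;
Test the candidates by Observation~\ref{obs:test}, and double the weight of every set whose candidate is rejected\;
}
For each $S$, output a candidate that is within $4\eps$ of more than half of $u_S^1,\dots,u_S^T$, or any candidate if there is none\;
\caption{Adaptive quantum overlapping tomography}
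\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the earlier rounds. A set drawn from the current $\mu$ is rejected with probability at most $0.02$. So the total weight after $T$ rounds has expectation at most $M\cdot1.02^T$. A set rejected at least $T/4$ times has weight at least $2^{T/4}$. Hence such a set exists with probability at most $M(1.02/2^{1/4})^T$.

For a fixed $S$, let $F_S$ be the number of rounds in which a candidate farther than $2\eps$ from $\rho_S$ is accepted. In each round this has conditional probability at most $0.01$, so $\E2^{F_S}\le1.01^T$. Hence some $S$ has $F_S\ge T/4$ with probability at most $M(1.01/2^{1/4})^T$.

Since $2^{1/4}>1.18$, the two probabilities sum to at most $\delta$ when $C$ is large. Outside these events, more than half of the candidates for every $S$ are within $2\eps$ of $\rho_S$. Any one of these qualifies as an output. Conversely, any qualifying candidate is within $4\eps$ of one of these, and so within $6\eps$ of $\rho_S$. This bound holds in $\pn\cdot$, and therefore in trace norm.

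Finally, replace $\eps$ by $\eps/6$. Each round uses $\cO(k^{11}8^k/\eps^4)$ copies, and all of its measurements can be chosen when the round begins.
\end{proof}

\section{Discussion}

Ref.~\cite{Yu} showed that Pauli measurements are optimal for overlapping tomography when $k$ is constant. For growing $k$ and $2k\le n\le\exp(2^{o(k)})$, we find that they have the best exponent among nonadaptive single-copy protocols. At fixed small accuracy, adaptive protocols do exponentially better, and learn all marginals with the exponent of one. The overlaps that make the entangled measurements incompatible also reduce the amount of information that has to be learned.

Several questions remain. The factor $k^{11}$ has not been optimized, and we do not know whether the base $8$ can be reached with post-processing time polynomial in $M$ and $2^k$. The base $8$, the exponent $4$ and the logarithmic dependence on $n$ are each shown to be necessary, the last in Ref.~\cite{Yu}, but we have not shown that $\log n$ must multiply $8^k$. Nor do we know whether a constant number of rounds suffices.

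Finally, Theorem~\ref{thm:adaptive} covers $\eps\ge2^{-c_\eta k}$, while the bound of Ref.~\cite{Yu} becomes better than ours when $\eps$ falls below about $(4/5)^{k/2}$. We have not determined the exact exponent for all exponentially small $\eps$.

\end{document}
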